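# One TBox at a Time: A Dichotomy and Its Limits for ABox Abduction under Repair Semantics in $\mathcal{EL}_\bot$

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABox abduction under repair semantics explains why an inconsistent knowledge base misses an entailment, preferably by a hypothesis that creates few or no new conflicts. For $\mathcal{EL}_\bot$, most of the associated reasoning problems are intractable in the worst case. We fix the TBox and ask which ontologies are responsible. For conflict-confinement we give a complete answer. For every $\mathcal{EL}_\bot$ TBox, checking that a hypothesis creates no new conflict is in AC⁰ if conflicts have bounded size, and coNP-complete otherwise. The same decidable criterion separates tractable from coNP-complete IAR entailment of arbitrary assertions. If the concept name of the observation is fixed as well, and P ≠ NP, no such classification exists for the existence of AR-hypotheses, nor for brave, AR or IAR entailment: intermediate complexities occur, and tractability is undecidable. Finally, if hypotheses may use fresh individuals, one fixed TBox makes it undecidable whether a brave hypothesis, or a non-trivial AR-hypothesis, creates the fewest conflicts among hypotheses of its kind.

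## 1. Introduction

Users of a knowledge-based system need to understand why an expected answer is missing. ABox abduction tells them which assertions would produce it. When the data contradicts the ontology, answers are defined through *repairs*, the maximal consistent subsets of the ABox. An answer may be required to hold in some repair (*brave* semantics), in all repairs (*AR*), or in their intersection (*IAR*) [4, 5]. A hypothesis can then no longer be asked to be consistent with the data. Instead, one asks that it be *conflict-confining*, meaning that it creates no new conflict, or that it create as few conflicts as possible.

**Example 1.** A hospital traces contamination with the TBox

$$\exists \mathit{derivedFrom}.\mathit{Tainted}\sqsubseteq \mathit{Tainted},\qquad \mathit{Tainted}\sqcap \mathit{Sterile}\sqsubseteq\bot,\qquad \exists \mathit{receives}.\mathit{Tainted}\sqsubseteq \mathit{AtRisk}.$$

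Its ABox contains *receives(patient, dose)* and the contradictory test results *Tainted(batch)* and *Sterile(batch)*. Under brave semantics, *derivedFrom(dose, batch)* explains *AtRisk(patient)* and creates no new conflict. It does create one if the ABox also records a sterile sample derived from the dose. In a large ABox, we must determine whether the proposed link lies on a simple path from a sterile item to a tainted one.

Du et al. [3] compute conflict-confining hypotheses under IAR semantics for first-order rewritable ontologies. Haak, Koopmann, Mahmood and Turhan study brave and AR semantics, first for single properties of hypotheses [1] and then for combinations [2]. For $\mathcal{EL}_\bot$, nearly all problems they classify are NP-hard or coNP-hard. However, their TBox is part of the input, whereas an application usually has one TBox and changing data. Rosati [6] shows that IAR entailment is coNP-hard for some fixed $\mathcal{EL}_\bot$ TBox, and identifies a tractable fragment. These results leave open where the boundary lies.

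Under classical semantics, such boundaries are well understood. Every ontology-mediated conjunctive query in $\mathcal{EL}$ is in AC⁰, NL-complete or P-complete [8]. Even $\mathcal{ALC}$ has a P/coNP dichotomy, through its connection to constraint satisfaction [9, 10]. We determine how far this carries over to three central tasks under repair semantics. Table 1 gives an overview.

| Task for a fixed $\mathcal{EL}_\bot$ TBox | Result |
|---|---|
| Existence of AR-hypotheses and of Σ-restricted brave hypotheses; brave, AR and IAR entailment (each for a fixed concept name) | If P ≠ NP, there is no dichotomy and tractability is undecidable (Theorem 5, Corollary 6) |
| Conflict-confinement; IAR entailment of arbitrary assertions; verification of conflict-confining IAR-hypotheses | In P or coNP-complete for every TBox, by a decidable criterion (Theorem 9) |
| Verifying that a brave or a non-trivial AR-hypothesis has the fewest conflicts, with fresh individuals | Undecidable for one TBox (Theorem 10) |

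*Table 1: Overview of the results.*

The negative results require grids. Earlier non-dichotomy proofs build these with functional roles or counting [7, 11], while an $\mathcal{EL}_\bot$ TBox cannot distinguish a grid from its unravelling into a tree. We show that the choice of a consistent subset nevertheless enforces a grid, by a pigeonhole argument. This also bears on fresh individuals. Classical abduction with fresh individuals is ExpTime-complete in $\mathcal{EL}_\bot$ [12], and Haak et al. expect this cost to dominate under repair semantics [2]. Theorem 10 shows that it does not once conflicts are counted.

The dichotomy rests on embedding simple paths into the conflicts of an arbitrary TBox with unbounded conflicts. Hardness then comes from the disjoint paths problem [13], as it does for axiom pinpointing [14] and for regular path queries [15]. Our embedding refines the pumping of pairs of types by Lutz and Sabellek [8], using the idea behind frontiers of queries [16]. The refinement is needed because a repair may delete any assertion, including those inside a gadget.

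## 2. Preliminaries

We use standard description logic notation [17]. $\mathcal{EL}_\bot$ concepts are built from concept names, $\top$, $\bot$, $\sqcap$ and $\exists r.C$. A TBox is a finite set of concept inclusions, and we assume that it has a model. An ABox is a finite set of assertions $A(a)$ and $r(a,b)$, where $A$ and $r$ are names. A *support* of an assertion is an ABox that entails it together with the TBox.

### 2.1. Repair Semantics

Let $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ be a knowledge base (KB). Its *repairs* are the maximal $\mathcal T$-consistent subsets of $\mathcal A$. Its *conflicts* are the minimal $\mathcal T$-inconsistent subsets. We write $\mathcal K\models_{\rm Brave}\alpha$, $\mathcal K\models_{\rm AR}\alpha$ and $\mathcal K\models_{\rm IAR}\alpha$ if, respectively, some repair, every repair, or the intersection of all repairs supports $\alpha$.

Every consistent subset extends to a repair. Hence brave entailment holds iff there is a consistent support, and an assertion belongs to all repairs iff it belongs to no conflict.

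### 2.2. ABox Abduction for Inconsistent KBs

We follow [1, 2], adding IAR semantics.

**Definition 2.** Let $\mathcal S\in\{\text{Brave},\text{AR},\text{IAR}\}$. An *$\mathcal S$-abduction problem* consists of an inconsistent KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ and a concept assertion $\alpha$, the *observation*, with $\mathcal K\not\models_{\mathcal S}\alpha$. An *$\mathcal S$-hypothesis* is an ABox $\mathcal H$ with $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle\models_{\mathcal S}\alpha$. It may only use individuals of $\mathcal K$ and $\alpha$, unless we explicitly admit *fresh individuals*.

**Definition 3.** The *new conflicts* of an ABox $\mathcal H$ are the conflicts of $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle$ that are not contained in $\mathcal A$. If there are none, $\mathcal H$ is *conflict-confining*. A hypothesis $\mathcal H$ is

1. *non-trivial* if $\alpha\notin\mathcal H$,
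2. *Σ-restricted* if it only uses names from a given set Σ,
3. *$\subseteq_c$-minimal* if no hypothesis has a strictly smaller set of new conflicts under inclusion, and
4. *$\le_c$-minimal* if no hypothesis has fewer new conflicts.

When minimality is combined with another property, only hypotheses with that property are compared.

The *existence problem* asks whether there is a hypothesis of a given kind. The *verification problem* asks whether a given ABox is one. Throughout, the TBox is fixed and is not part of the input.

## 3. Complexity Results for Fixed TBoxes

### 3.1. Existence

We first fix both the TBox and the concept name of the observation. The resulting problems can express arbitrary polynomial-time tests of certificates.

**Definition 4.** Let $\rho\subseteq\{0,1\}^*\times\{0,1\}^*$ be decidable in polynomial time. The *completion problem* $\mathrm{Compl}(\rho)$ has as input a word $x$ and a pattern $\pi\in\{0,1,?\}^*$. It asks whether the symbols $?$ can be replaced by bits to obtain a word $y$ with $(x,y)\in\rho$.

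This is a variant of the run fitting problem of [11]. We call two problems *equivalent* if each has a polynomial-time procedure that either answers directly or outputs an instance of the other with the same answer.

**Theorem 5.** *From a machine deciding $\rho$ and a polynomial bound on its running time, one can construct an $\mathcal{EL}_\bot$ TBox with concept names $Q$ and $\bar Q$ such that:*

1. *For observations $Q(a)$, brave entailment, verification of Brave-hypotheses and existence of Σ-restricted Brave-hypotheses are equivalent to $\mathrm{Compl}(\rho)$.*
2. *For observations $\bar Q(a)$, AR entailment, IAR entailment and existence of AR-hypotheses (conflict-confining or arbitrary) are equivalent to the complement of $\mathrm{Compl}(\rho)$.*

*The input ABoxes are unrestricted.*

*Proof idea.* A minimal support of $Q(a)$ selects a path with $m$ individuals and, for each of them, one marked neighbour of each of four kinds. It can only be inconsistent if all $m$ individuals receive all four marks. If every such selection is inconsistent, then every choice of neighbours is a bijection. Two bijections cannot differ in exactly one argument, so the neighbours are unique.

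Applied to the two ways around a square, this closes the square. On the resulting grid, the TBox evaluates $\rho$ and derives $\bot$ if the selected certificate is rejected. Appendices A.1 and A.2 give the full proof. ∎

**Corollary 6.** *Assume P ≠ NP, and consider any of the problems in Theorem 5.*

1. *For some $\mathcal{EL}_\bot$ TBox and concept name, the problem is not in P, not NP-hard and not coNP-hard.*
2. *Given an $\mathcal{EL}_\bot$ TBox and a concept name, it is undecidable whether the problem is in P.*

*Proof.* Encode propositional formulas with padding, so that truth values can be substituted for variables without changing the length.

(1) Ladner's construction [18] yields a set $N\subseteq\mathbb N$, decidable in polynomial time on unary input, such that $\mathrm{SAT}_N=\{x\in\mathrm{SAT}: |x|\in N\}$ is neither in P nor NP-hard under Turing reductions. Let $(x,y)\in\rho$ iff $|x|\in N$ and $y$ is a satisfying assignment of $x$. Substituting the fixed bits of a pattern reduces $\mathrm{Compl}(\rho)$ to $\mathrm{SAT}_N$. The pattern without fixed bits gives the converse reduction. Now apply Theorem 5.

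(2) Given a Turing machine $M$, define $\rho$ in the same way, but let $n\in N$ iff $M$ halts on the empty input within $n$ steps. Then $\mathrm{Compl}(\rho)$ is NP-hard if $M$ halts, and empty otherwise. ∎

### 3.2. Verification

Theorem 5 concerns one designated concept name. Conflict-confinement, in contrast, has to be checked for hypotheses containing arbitrary assertions. Here a complete classification is possible.

**Definition 7.** A TBox $\mathcal T$ has *bounded conflicts* if there is a $k$ such that, for every ABox $\mathcal A$, all conflicts of $\langle\mathcal T,\mathcal A\rangle$ have at most $k$ assertions.

The TBox in Example 1 does not have bounded conflicts. Every such TBox can reproduce its behaviour exactly.

**Lemma 8.** *Let $\mathcal T$ be an $\mathcal{EL}_\bot$ TBox without bounded conflicts. Let $G$ be a directed graph with distinct vertices $v_{\rm in}$ and $v_{\rm out}$, where no edge enters $v_{\rm in}$ or leaves $v_{\rm out}$. By replacing each vertex with a copy of one of three fixed trees, and each edge $e$ with a role assertion $\beta_e$, one obtains an ABox $\mathcal A_G$ whose conflicts are exactly the parts of $\mathcal A_G$ that correspond to simple paths from $v_{\rm in}$ to $v_{\rm out}$.*

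*Proof idea.* Take a deep unsatisfiable concept that is as general as possible. Along a longest branch, record the consequences of each subtree and the joint consequences of all its strict generalisations. Two positions agree on both, and the segment between them can be repeated. The second component ensures that damaged copies of this segment, even many of them together, never replace an intact copy. Appendix A.3 gives the full proof. ∎

**Theorem 9.** *Fix an $\mathcal{EL}_\bot$ TBox $\mathcal T$, and consider (a) checking conflict-confinement, (b) IAR entailment of a given concept or role assertion, and (c) verification of conflict-confining IAR-hypotheses.*

1. *If $\mathcal T$ has bounded conflicts, then (a) is in AC⁰, and (b) and (c) are in P.*
2. *Otherwise, (a), (b) and (c) are coNP-complete. Moreover, verification of conflict-confining, of $\subseteq_c$-minimal and of $\le_c$-minimal hypotheses is then coNP-hard under all three semantics.*

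*Given $\mathcal T$, one can decide in exponential time which case applies.*

*Proof.* (1) Conflicts only use concept and role names from $\mathcal T$, so there are finitely many up to isomorphism. Hence a first-order formula expresses that an assertion belongs to a conflict. Applying it to $\mathcal H\setminus\mathcal A$ decides (a). It also yields the intersection of all repairs, on which classical entailment takes polynomial time.

(2) For membership, a new conflict refutes (a). To refute IAR entailment, guess at most $|\mathcal A|$ conflicts and check that the assertions outside them do not support the query. Together, these checks cover (c).

For hardness, we use the following NP-complete problem [13]: given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$? Put $v_{\rm in}=s_1$ and $v_{\rm out}=t_2$. Delete the edges entering $s_1$ or leaving $t_2$. We may assume that $t_1$ and $s_2$ are not isolated. Add the edges $(s_1,t_2)$ and $e=(t_1,s_2)$, and call the result $G$.

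The disjoint paths exist iff $e$ lies on a simple path from $v_{\rm in}$ to $v_{\rm out}$. By Lemma 8, this holds iff $\beta_e$ belongs to a conflict of $\mathcal A_G$. A consistent $\mathcal{EL}_\bot$ KB entails only the role assertions it contains, so (b) is coNP-hard. Taking $\mathcal A=\mathcal A_G\setminus\{\beta_e\}$ and $\mathcal H=\{\beta_e\}$ gives hardness of (a). The edge $(s_1,t_2)$ makes $\mathcal A$ inconsistent.

For the verification problems, let $\alpha$ use a concept name outside $\mathcal T$. Under each semantics, $\{\alpha,\beta_e\}$ is a hypothesis and $\{\alpha\}$ is a conflict-confining one. Thus $\{\alpha,\beta_e\}$ has any one of the three properties iff $\beta_e$ belongs to no conflict.

It remains to decide the case. Bounded conflicts make inconsistency first-order definable. The converse follows from Lemma 8, since reachability is not in AC⁰. Replace $\bot$ in $\mathcal T$ by a fresh name $A_\bot$. For ABoxes over the names of $\mathcal T$, inconsistency becomes entailment of $\exists x\,A_\bot(x)$ under an $\mathcal{EL}$ TBox. First-order rewritability of such queries, over a given data signature, is decidable in exponential time [8, 19]. ∎

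#### Combination with Conflict-Minimality

We finally admit fresh individuals. Under AR semantics, verification of non-trivial hypotheses remains in coNP. So does verification of $\le_c$-minimal hypotheses. Indeed, if any AR-hypothesis exists, then $\{\alpha\}$ is a conflict-confining one [1, Lemma 10], by an argument that does not depend on the individuals used. Combining the two requirements has a very different effect.

**Theorem 10.** *There is a fixed $\mathcal{EL}_\bot$ TBox for which the following problems are undecidable when fresh individuals are admitted:*

1. *verification of $\le_c$-minimal Brave-hypotheses, and*
2. *verification of $\le_c$-minimal non-trivial AR-hypotheses.*

*In both settings, it is undecidable whether the least number of new conflicts is $1$ or $2^{\Omega(|\mathcal A|)}$, even if one of the two is promised.*

*Proof idea.* We reuse the grid construction. A grid containing a halting computation causes one conflict. Every support of $Q(a)$ causes many inconsistent sets, but these are not minimal if they contain that conflict. A hypothesis can therefore avoid many conflicts only by containing a halting computation. Appendix A.4 gives the full proof. ∎

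## 4. Conclusion and Outlook

For $\mathcal{EL}_\bot$ TBoxes, and unless P = NP, bounded conflicts are exactly what makes conflict-confinement and IAR entailment of arbitrary assertions tractable. Under the same assumption, individual observations admit neither a dichotomy nor an effective test for tractability. With fresh individuals, the least number of new conflicts is not computable.

The criterion of Theorem 9 does not extend to inverse roles. For the TBox $\{\exists r.A\sqsubseteq A,\ \exists r^-.A\sqsubseteq A,\ A\sqcap B\sqsubseteq\bot\}$, conflicts correspond to simple undirected paths, and membership in such a path is decidable in polynomial time. A classification for $\mathcal{ELI}_\bot$ would thus need further tractable cases. We have also not classified TBoxes by the complexity of brave or AR entailment over all queries. Finally, Theorem 10 relies on fresh individuals and does not determine the complexity of $\le_c$-minimality without them.

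## A. Technical Appendix

### A.1. Construction used for Theorems 5 and 10

Let $V$ be a deterministic Turing machine with one tape, infinite to the right. It has blank symbol $\square$, initial state $q_0$ and halting states $q_{\rm acc},q_{\rm rej}$, and never moves off the left end. For a bit string $x$, let $\hat x$ result from replacing $0$ by $\uparrow\downarrow$ and $1$ by $\downarrow\uparrow$. The *run on $(x,y)$* starts with tape contents $\triangleright\hat x\,y\,\triangleleft$ and the head on cell $0$.

The *labels* are $\triangleright,\uparrow,\downarrow,0,1,\triangleleft,\square,\#,\circ$, where $\#$ and $\circ$ are not tape symbols. A word of labels is *well-formed* if it belongs to

$$\triangleright\,(\uparrow\downarrow+\downarrow\uparrow)^*\,(0+1)^*\,\triangleleft\,\square^*\,\#\,\circ^*.$$

Such a word determines a pair $(x,y)$ and a *width* $\ell$, the length of its prefix ending in $\#$. Changing one letter preserves well-formedness iff the change swaps $0$ and $1$. Fix a deterministic finite automaton for the well-formed words, with initial state $p_0$ and transition function $\delta$.

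A *cell content* is a tape symbol, a pair of a state and a tape symbol, or $\#$. For $c\ne\#$, let $f(b,c,d)\neq\#$ be the next content of a cell with content $c$, left neighbour $b$ and right neighbour $d$. By convention, a head disappears if it moves onto $\#$ or is in a halting state.

The TBox $\mathcal T_V$ uses the roles $\mathsf s,\mathsf n,\mathsf j$ and has four groups of axioms.

**(T1)** For every label $g$, every $Y\in\{E,Q\}$, and all

$$C_3\in\{\exists\mathsf n.X_3\sqcap\exists\mathsf s.Y,\ \ \exists\mathsf s.(X_3\sqcap Y)\},\qquad C_4\in\{\exists\mathsf n.\exists\mathsf j.X_4,\ \ \exists\mathsf j.\exists\mathsf n.X_4\},$$

it contains

$$L_g\sqcap\exists\mathsf n.X_1\sqcap\exists\mathsf j.X_2\sqcap C_3\sqcap C_4\sqsubseteq Q.$$

**(T2)** Let $\mathit{Full}$ abbreviate $X_1\sqcap X_2\sqcap X_3\sqcap X_4\sqcap\exists\mathsf n.\top\sqcap\exists\mathsf j.\top$. For all automaton states $p$ and labels $g$, it contains

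$$\mathit{Full}\sqcap L_g\sqcap\exists\mathsf s.D_{\delta(p,g)}\sqsubseteq D_p,$$

and, if $\delta(p,g)$ is accepting, also $\mathit{Full}\sqcap L_g\sqcap\exists\mathsf s.E\sqsubseteq D_p$.

**(T3)** For labels $g\notin\{\triangleright,\circ\}$ and cell contents $b,c,d$ with $c\ne\#$, it contains

$$L_\triangleright\sqsubseteq S_{(q_0,\triangleright)},\qquad L_g\sqsubseteq S_g,\qquad L_\circ\sqcap\exists\mathsf j.\exists\mathsf s.S_\#\sqsubseteq S_\#,$$

$$L_\circ\sqcap\exists\mathsf j.\big(S_b\sqcap\exists\mathsf s.(S_c\sqcap\exists\mathsf s.S_d)\big)\sqsubseteq S_{f(b,c,d)}.$$

**(T4)** For all tape symbols $g$, it contains

$$S_{(q_{\rm rej},g)}\sqsubseteq F,\qquad\exists\mathsf s.F\sqsubseteq F,\qquad E\sqcap D_{p_0}\sqcap\exists\mathsf j.L_\#\sqcap F\sqsubseteq P.$$

In this subsection, entailment refers to $\mathcal T_V$. All right-hand sides are concept names, so entailed assertions are obtained by applying the axioms as rules.

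For a word $v=v_0\cdots v_{m-1}$ and $w\in\mathbb Z_m$, the ABox $\mathrm{Grid}(v,w)$ has individuals $a_i$ for $i\in\mathbb Z_m$. It consists of $E(a_0)$ and, for all $i$,

$$\mathsf s(a_i,a_{i+1}),\quad\mathsf n(a_i,a_{i+1}),\quad\mathsf j(a_i,a_{i+w}),\quad L_{v_i}(a_i),\quad X_1(a_i),\dots,X_4(a_i).$$

Suppose $v$ is well-formed, with pair $(x,y)$ and width $\ell$. The run on $(x,y)$ *fits* $v$ if it only visits cells $0,\dots,\ell-2$, and halts at a time $t$ on a cell $c$ with $c-t\ell\ge\ell-m$.

**Claim 1.** *$\mathrm{Grid}(v,w)$ entails $P(a_0)$ iff $v$ is well-formed, $w=\ell-1$, and the run fits $v$ and rejects. No proper subset of the grid entails $P(a_0)$.*

*Proof.* A derivation of $D_{p_0}(a_0)$ follows the $\mathsf s$-cycle at least once and uses every assertion of the grid. It exists iff some positive power of $v$ is well-formed. Since $\triangleright$ must occur exactly once, this means that $v$ is well-formed. In that case, $\exists\mathsf j.L_\#$ holds at $a_0$ iff $w=\ell-1$.

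Assume both conditions. Let $u_0$ be the initial configuration on $\ell-1$ cells, followed by $\#$. Obtain $u_{t+1}$ from $u_t$ by applying $f$, keeping the final $\#$ and using $\#$ as the left neighbour of cell $0$. Represent indices by the integers $\ell-m,\dots,\ell-1$, and write each as $i=c-t\ell$ with $0\le c<\ell$ and $t\geq 0$.

We show by downward induction on $i$ that (T3) derives $S_{u_t[c]}(a_i)$. For $i\ge0$, this follows from the label. For $i<0$, the label is $\circ$. If $c=\ell-1$, then $\#$ is copied from index $i+\ell$. Otherwise, the indices $i+\ell-1$, $i+\ell$ and $i+\ell+1$ lie in our range, exceed $i$, and carry the three arguments of $f$. For $c=0$, the first of them is the $\#$ of row $t$.

These assertions are closed under (T3), so no other cell contents are derived. Hence $F(a_0)$ follows iff the run fits and rejects. ∎

Now let $\mathcal B$ be an arbitrary ABox and $a$ an individual. A support $\mathcal R\subseteq\mathcal B$ of $Q(a)$ is *clean* if it entails no assertion $P(b)$. Note that minimal supports of $Q(a)$ only use names from (T1).

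A *$k$-witness* for a pair $(b,b')$, with *target* $c$, is a subset of $\mathcal B$ of the following form:

- $k=1$: $\{\mathsf n(b,c),X_1(c)\}$;
- $k=2$: $\{\mathsf j(b,c),X_2(c)\}$;
- $k=3$: $\{\mathsf n(b,c),X_3(c)\}$, or $\{X_3(c)\}$ with $c=b'$;
- $k=4$: $\{\mathsf n(b,d),\mathsf j(d,c),X_4(c)\}$ or $\{\mathsf j(b,d),\mathsf n(d,c),X_4(c)\}$.

The pair is a *step* if $\mathsf s(b,b')\in\mathcal B$, some $L_g(b)$ is in $\mathcal B$, and it has a $k$-witness for each $k$. A *route* is a sequence $a=a_0,\dots,a_m$ of $m\ge1$ consecutive steps with $E(a_m)\in\mathcal B$. Its individuals must be distinct, except that $a_m=a_0$ is allowed. Its *frame* consists of its $m$ assertions $\mathsf s(a_i,a_{i+1})$ and $E(a_m)$.

A *selection* along a route consists of the frame and, for each step $(a_i,a_{i+1})$, one assertion $L_{v_i}(a_i)$ and one $k$-witness for each $k$. Its *word* is $v_0\cdots v_{m-1}$.

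**Claim 2.** *Every selection supports $Q(a)$. If $\mathcal B$ without its $E$-assertions does not entail $Q(a)$, then every support of $Q(a)$ in $\mathcal B$ contains a selection.*

*Proof.* For the first statement, apply (T1) backwards along the route. For the second, a derivation of $Q(a)$ follows a sequence of steps ending in an asserted $E$ or an asserted $Q$. In the latter case it uses no $E$-assertion, which is excluded. A shortest sequence of the former kind within the support is a route, and the derivation supplies a selection. ∎

A route is *rigid with shift $w$* if $a_m=a_0$ and, with indices modulo $m$, all witnesses of the step $(a_i,a_{i+1})$ have the following targets: $a_{i+1}$ for $k\in\{1,3\}$, $a_{i+w}$ for $k=2$, and $a_{i+w+1}$ for $k=4$. The next claim contains the pigeonhole argument.

**Claim 3.**

1. *If no selection along a route is clean, the route is rigid.*
2. *At most one route is rigid.*
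3. *A selection with word $v$ along a rigid route with shift $w$ is clean iff $\mathrm{Grid}(v,w)$ does not entail $P(a_0)$.*

*Proof.* (1) In a selection, $P$ can only be derived at $a_m$, the only individual with $E$. This requires an $\mathsf s$-successor of $a_m$, so $a_m=a_0$. By (T2), it also requires all assertions $X_k(a_i)$. For each $k$, the selection contains $X_k$ only at the targets of its $m$ chosen $k$-witnesses. Thus every choice of $k$-witnesses maps the steps bijectively onto $\{a_0,\dots,a_{m-1}\}$.

Replacing one witness yields another selection, and hence another bijection. Therefore all $k$-witnesses of step $i$ have the same target, say $a_{g_k(i)}$.

All $X_k(a_i)$ belong to $\mathcal B$. So both $a_{i+1}$ and $a_{g_1(i)}$ are targets of 3-witnesses of step $i$, which gives $g_1(i)=g_3(i)=i+1$. It follows that both $a_{g_2(i+1)}$ and $a_{g_2(i)+1}$ are targets of 4-witnesses of step $i$. Hence $g_4(i)=g_2(i+1)=g_2(i)+1$, and the route is rigid with $w=g_2(0)$.

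(2) On a rigid route, each individual determines the next as the target of its 1-witnesses. The route ends at the first return to $a$.

(3) The selection contains $\mathrm{Grid}(v,w)$. Any $\mathsf n$- or $\mathsf j$-assertion between individuals of the route is part of a 1- or 2-witness, and so belongs to this grid. The remaining assertions of the selection are $\mathsf n$- and $\mathsf j$-edges to or from individuals outside the route. These individuals have no concept assertions and no $\mathsf s$-edges in the selection, so no concept name is derived for them. Hence the additional edges give no new consequences under (T2)–(T4). ∎

**Claim 4.** *Suppose $\mathcal B$ entails $Q(a)$. It contains a clean support unless all of the following hold:*

1. *$\mathcal B$ without its $E$-assertions does not entail $Q(a)$.*
2. *There is exactly one route, and it is rigid.*
3. *Each individual on this route has either exactly one label or exactly the labels $0$ and $1$.*

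*Whether all three hold can be tested in polynomial time.*

*Proof.* If (1) fails, a minimal support without $E$-assertions is clean. If (1) holds, there is a route by Claim 2. If (2) then fails, some route is not rigid by Claim 3(2), and Claim 3(1) gives a clean selection. If only (3) fails, two selections have words that differ in one letter, by a change other than swapping $0$ and $1$. One of these words is not well-formed. Its selection is clean by Claims 1 and 3(3).

For the test, compute the steps and find a route by breadth-first search. No frame contains the frame of another route, and witnesses contain no $\mathsf s$- or $E$-assertions. Given (1), there is thus a second route iff $Q(a)$ remains entailed after deleting some single assertion of the first frame. The other conditions are checked directly. ∎

### A.2. Proof details for Theorem 5

Choose $V$ to run in polynomial time, accepting $(x,y)$ if $(x,y)\in\rho$ and rejecting otherwise. We also require that its head positions and halting time depend only on the length of the input. This is the standard oblivious simulation [20], and it is effective: mark off enough cells, then simulate each step by a full sweep, for a number of sweeps fixed by the time bound. Let

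$$\mathcal T=\mathcal T_V\cup\{P\sqsubseteq\bot,\ \ Q\sqcap\bar Q\sqsubseteq\bot\}.$$

A $\mathcal T$-consistent support of $Q(a)$ is clean. Conversely, a minimal clean support contains no $\bar Q$-assertion and is therefore $\mathcal T$-consistent. So $\langle\mathcal T,\mathcal B\rangle\models_{\rm Brave}Q(a)$ iff $\mathcal B$ contains a clean support.

*From brave entailment to completion.* If $\langle\mathcal T_V,\mathcal B\rangle\not\models Q(a)$, answer no. If a condition of Claim 4 fails, answer yes. Otherwise, by Claim 2, we must decide whether some selection along the unique route is clean.

The words of these selections differ only in bits, so either all or none are well-formed. If none is, answer yes. Otherwise they share $x$ and $\ell$, and their components $y$ are the completions of a pattern $\pi$. If the shift differs from $\ell-1$, answer yes.

By obliviousness, either all the corresponding runs fit or none does. We find out which by simulating one run for at most $m$ steps. If none fits, answer yes. These answers are correct by Claims 1 and 3(3). In the remaining case, the same claims show that a selection is clean iff its run accepts. Output $(x,\pi)$.

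*From completion to brave entailment.* Given $(x,\pi)$, take a well-formed word $v$ for $x$ and some completion of $\pi$. Use enough letters $\square$ and $\circ$ that the run fits; polynomially many suffice. Let $\mathcal B$ be $\mathrm{Grid}(v,\ell-1)$, with both labels $0$ and $1$ at the positions where $\pi$ has $?$. Its only route from $a=a_0$ is rigid. By Claims 1–3, it contains a clean support iff $(x,\pi)\in\mathrm{Compl}(\rho)$.

*The other problems in (1).* Verification is brave entailment from $\mathcal A\cup\mathcal H$. Brave entailment is monotone in the ABox, so Σ-restricted existence is decided by adding all admissible assertions over Σ. For the converse reductions, take the ABox $\mathcal B$ just constructed, a new individual $b$, and

$$\mathcal A=(\mathcal B\setminus\{E(a)\})\cup\{P(b)\},\qquad\mathcal H=\{E(a)\},\qquad\Sigma=\{E,a\}.$$

Then $\mathcal A$ is inconsistent and does not bravely entail $Q(a)$. Both problems have the answer yes iff $\mathcal B$ contains a clean support.

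*The problems in (2).* Suppose $\mathcal A$ contains a clean support of $Q(a)$. For any $\mathcal H$, a minimal one extends to a repair of $\mathcal A\cup\mathcal H$, and this repair cannot entail $\bar Q(a)$. So $\bar Q(a)$ is neither AR- nor IAR-entailed, and has no AR-hypothesis.

Suppose there is no clean support. Then $\bar Q(a)$ belongs to no conflict of $\mathcal A\cup\{\bar Q(a)\}$, since the rest of such a conflict would be a consistent support of $Q(a)$. Hence $\{\bar Q(a)\}$ is a conflict-confining AR-hypothesis. As $\bar Q$ is never derived, $\bar Q(a)$ is AR- or IAR-entailed from $\mathcal A$ iff it belongs to $\mathcal A$.

This reduces the problems in (2) to brave non-entailment of $Q(a)$. For the converse, use $\mathcal B\cup\{\bar Q(a)\}$ for entailment and $\mathcal B\cup\{P(b)\}$ for existence. ∎

### A.3. Proof details for Lemma 8

In this subsection, a *concept* is an $\mathcal{EL}$ concept over the names in $\mathcal T$, identified with its tree-shaped ABox. It *holds at* an individual $b$ of an ABox if there is a homomorphism into that ABox mapping its root to $b$. A concept $D$ *generalises* $C$ if $D$ holds at the root of $C$. The generalisation is *strict* if $C$ does not also generalise $D$; otherwise the two are *equivalent*. Up to equivalence, there are finitely many concepts of each depth.

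Satisfiability always refers to $\mathcal T$. Let $\mathrm{tp}(C)$ be the set of all $D$ such that $D$ is $\bot$ or a subconcept of $\mathcal T$, and $\mathcal T\models C\sqsubseteq D$. If $D$ generalises $C$, then $\mathrm{tp}(D)\subseteq\mathrm{tp}(C)$. We use two standard consequences of the canonical model construction [7, 8, 17]:

**(F1)** An ABox is inconsistent iff an unsatisfiable concept holds at one of its individuals.

**(F2)** If $\mathrm{tp}(C)\subseteq\mathrm{tp}(D)$, then $\mathrm{tp}(C\sqcap C')\subseteq\mathrm{tp}(D\sqcap C')$ and $\mathrm{tp}(\exists r.C)\subseteq\mathrm{tp}(\exists r.D)$.

For (F1), unravel a derivation of $\bot$. For (F2), note that if an element of a model satisfies all members of $\mathrm{tp}(C)$, the root of the tree-shaped canonical model of $C$ can be merged into it. This does not change which subconcepts of $\mathcal T$ hold at the old elements. Repeated use of (F2) gives:

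**(F3)** If $\mathrm{tp}(C_i)\subseteq\mathrm{tp}(D)$ for all $i\le k$, then $\mathrm{tp}(C_1\sqcap\dots\sqcap C_k)\subseteq\mathrm{tp}(D)$.

A *piece* is a tree $M$ with a distinguished node, its *exit*. The concept $M[D]$ results from conjoining $D$ at the exit. For a subset $M'$ of the assertions of $M$, we read $M'$ and $M'[D]$ as concepts by keeping only the part reachable from the root. By (F2), $\mathrm{tp}(M'[D])$ is monotone in $\mathrm{tp}(D)$.

**Claim 5.** *There are a role $r$, a satisfiable concept $U$, a concept $W$, pieces $M_{\rm in},M_{\rm mid}$ and a tree $M_{\rm out}$ such that:*

1. *$\exists r.M_{\rm out}=U$, and $\mathrm{tp}(\exists r.M')\subseteq\mathrm{tp}(W)$ for all $M'\subsetneq M_{\rm out}$.*
2. *$\mathrm{tp}(\exists r.M_{\rm mid}[U])=\mathrm{tp}(U)$. The types of $\exists r.M_{\rm mid}[W]$ and of $\exists r.M'[U]$, for all $M'\subsetneq M_{\rm mid}$, are contained in $\mathrm{tp}(W)$.*
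3. *$M_{\rm in}[U]$ is unsatisfiable. Its subtrees at non-root nodes are satisfiable, and so are $M_{\rm in}[W]$ and $M'[U]$ for all $M'\subsetneq M_{\rm in}$.*

*Proof.* For every $d$, there is an inconsistent ABox in which no unsatisfiable concept of depth at most $d$ holds anywhere. Otherwise, every conflict would be a homomorphic image of one of finitely many trees, and conflicts would be bounded. Take such an ABox for a $d$ exceeding the number of triples consisting of a role of $\mathcal T$ and two types.

Let $n>d$ be the least depth of an unsatisfiable concept that holds somewhere in this ABox; it exists by (F1). Among these concepts of depth $n$, choose a most general one, $C$. Choose it with as few assertions as possible among its equivalents. Then:

- The subtrees of $C$ at non-root nodes are satisfiable, since they have smaller depth.
- Every strict generalisation of $C$ is satisfiable.
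- Deleting assertions from a subtree of $C$ strictly generalises that subtree. Otherwise $C$ would have a smaller equivalent.

Along a longest branch, write $C_0=C$ and $C_{i-1}=B_{i-1}\sqcap U_i$, where $U_i=\exists r_i.C_i$ and $1\le i\le n$. Let $W_i$ be the conjunction of the concepts $\exists r_i.D$, where $D$ ranges over the finitely many strict generalisations of $C_i$ up to equivalence.

The concept $B_{i-1}\sqcap W_i$ generalises $C_{i-1}$, and does so strictly. Indeed, if $U_i$ held at its root, it would hold at the root of $B_{i-1}$ or of a single conjunct of $W_i$. The former contradicts the minimal size of $C$, and the latter contradicts strictness.

For $h<i$, let $M_{h,i}$ be the piece with $C_h=M_{h,i}[U_i]$. We claim that

$$M_{h,i}[W_i]\text{ strictly generalises }C_h.\tag{$*$}$$

We have just shown this for $h=i-1$. If it holds for $h+1$, then $M_{h,i}[W_i]=B_h\sqcap\exists r_{h+1}.M_{h+1,i}[W_i]$ generalises $B_h\sqcap W_{h+1}$, which strictly generalises $C_h$. This proves $(*)$.

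By the choice of $d$, there are $2\le i<j\le n$ with

$$r_i=r_j,\qquad\mathrm{tp}(U_i)=\mathrm{tp}(U_j),\qquad\mathrm{tp}(W_i)=\mathrm{tp}(W_j).$$

Put $r=r_i$, $U=U_i$, $W=W_i$, $M_{\rm in}=M_{0,i}$, $M_{\rm mid}=M_{i,j}$ and $M_{\rm out}=C_i$. The concept $U$ is satisfiable because it generalises $C_{i-1}$ and $i\ge2$.

By definition, $\mathrm{tp}(\exists r.D)\subseteq\mathrm{tp}(W)$ for every strict generalisation $D$ of $C_i$. This gives (1). For (2), use (F2) to replace $U$ by $U_j$ and $W$ by $W_j$ at the exit. Then $M_{\rm mid}[U_j]=C_i$, while $M_{\rm mid}[W_j]$ and $M'[U_j]$ strictly generalise $C_i$. Finally, (3) follows from the choice of $C$ and from $(*)$ with $h=0$. ∎

To define $\mathcal A_G$, take disjoint copies of $M_{\rm in}$ for $v_{\rm in}$, of $M_{\rm out}$ for $v_{\rm out}$, and of $M_{\rm mid}$ for every other vertex. For an edge $e=(u,v)$, let $\beta_e$ be the $r$-assertion from the exit of the copy for $u$ to the root of the copy for $v$. For a path $\sigma$, let $\mathcal A_\sigma$ consist of the copies for its vertices and the assertions for its edges.

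If $\sigma$ is a simple path from $v_{\rm in}$ to $v_{\rm out}$, then $\mathcal A_\sigma$ is a tree with the same type as $M_{\rm in}[U]$, by Claim 5 and (F2). It is therefore inconsistent. These sets are pairwise incomparable. It remains to show that every $\mathcal R\subseteq\mathcal A_G$ containing none of them is consistent.

Call a vertex $v$ *live* if $\mathcal A_\sigma\subseteq\mathcal R$ for some path $\sigma$ from $v$ to $v_{\rm out}$. By assumption, $v_{\rm in}$ is not live.

Suppose a concept $D$ holds in $\mathcal R$ at the root of the copy for some $v\ne v_{\rm out}$. Let $M'$ be the part of this copy contained in $\mathcal R$. Cut each branch of the homomorphism where it first uses an assertion $\beta_e$. This shows that

$$D\text{ generalises }M'[D'],\quad\text{where }D'=\exists r.D_1\sqcap\dots\sqcap\exists r.D_k.\tag{$**$}$$

Here each $D_l$ has smaller depth than $D$ and holds at the root of the copy for a vertex $v_l$ with $\beta_{(v,v_l)}\in\mathcal R$. If $v$ is not live, then $M'$ is a proper subset of the copy, or no $v_l$ is live.

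**Claim 6.** *If $D$ holds in $\mathcal R$ at the root of the copy for $v\ne v_{\rm in}$, then $\mathrm{tp}(\exists r.D)\subseteq\mathrm{tp}(U)$. If moreover $v$ is not live, then $\mathrm{tp}(\exists r.D)\subseteq\mathrm{tp}(W)$.*

*Proof.* We use induction on the depth of $D$. For $v=v_{\rm out}$, apply Claim 5(1). Otherwise use $(**)$. By induction and (F3), $\mathrm{tp}(D')\subseteq\mathrm{tp}(U)$. Hence

$$\mathrm{tp}(\exists r.D)\subseteq\mathrm{tp}(\exists r.M'[U])\subseteq\mathrm{tp}(U).$$

If $M'$ is a proper subset, the middle type is contained in $\mathrm{tp}(W)$ by Claim 5(2). If no $v_l$ is live, induction and (F3) give $\mathrm{tp}(D')\subseteq\mathrm{tp}(W)$. Then $\mathrm{tp}(\exists r.D)\subseteq\mathrm{tp}(\exists r.M_{\rm mid}[W])\subseteq\mathrm{tp}(W)$. ∎

Now let $D$ hold at any individual $b$ in $\mathcal R$. By (F1), it suffices to show that $D$ is satisfiable.

If $b$ is the root of the copy for $v_{\rm in}$, apply $(**)$, Claim 6 and (F3). They show that $\mathrm{tp}(D)$ is contained in $\mathrm{tp}(M_{\rm in}[W])$ or in $\mathrm{tp}(M'[U])$ for some $M'\subsetneq M_{\rm in}$. Neither contains $\bot$.

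For any other $b$, cut the homomorphism in the same way. Then $\mathrm{tp}(D)$ is contained in the type of the subtree at $b$ of $M_{\rm in}[U]$, $M_{\rm mid}[U]$ or $M_{\rm out}$. In the first case, this subtree is satisfiable by Claim 5(3). In the other cases, it is a subtree of one of the satisfiable concepts $\exists r.M_{\rm mid}[U]$ and $U$. ∎

### A.4. Proof details for Theorem 10

Fix $V$ such that it is undecidable whether the run on $(x,\varepsilon)$ rejects, where $\varepsilon$ is the empty word. Let $\mathcal T$ extend $\mathcal T_V$ by the following axioms, in which $B,B',Z,O$ and $\mathsf z$ are new names:

$$B\sqcap B'\sqsubseteq\bot,\qquad B\sqcap P\sqsubseteq\bot,\qquad B\sqcap Q\sqcap Z\sqsubseteq\bot,$$

$$\exists\mathsf z.Z\sqsubseteq Z,\qquad B\sqsubseteq O,\qquad Q\sqsubseteq O.$$

Given $x$, write $\triangleright\hat x\triangleleft=g_0\cdots g_h$ and put $k=|x|+1$. Take distinct individuals $a=c_0,c_1,\dots,c_h$. The ABox $\mathcal A$ consists of

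- $B(a)$ and $B'(a)$;
- $L_{g_i}(c_i)$ for $i\le h$, and $\mathsf n(c_i,c_{i+1})$ and $X_1(c_{i+1})$ for $i<h$;
- a chain of $k$ diamonds of $\mathsf z$-assertions, leading from $a$ through further individuals to an individual $d$, together with $Z(d)$.

Thus $|\mathcal A|=\Theta(k)$, and $Z(a)$ has exactly $2^k$ minimal supports in the last part, one for each path to $d$. The only conflict of $\mathcal A$ is $\{B(a),B'(a)\}$. We use the observation $Q(a)$ for brave semantics and $O(a)$ for AR semantics. Neither is entailed under the respective semantics.

The two settings are related as follows. Every non-trivial AR-hypothesis for $O(a)$ is a Brave-hypothesis for $Q(a)$. Indeed, a repair containing $B'(a)$ contains neither $B(a)$ nor $O(a)$, so it must entail $Q(a)$.

Conversely, suppose $\mathcal H$ only uses names from $\mathcal T_V$, and $\langle\mathcal T_V,\mathcal A\cup\mathcal H\rangle\models Q(a)$. Then every conflict contains $B(a)$. So $(\mathcal A\cup\mathcal H)\setminus\{B(a)\}$ is a repair entailing $Q(a)$, and all other repairs contain $B(a)$. Hence $\mathcal H$ is a hypothesis in both settings.

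In particular, this applies to $\mathcal H_0=\{Q(a)\}$. It has exactly $2^k$ new conflicts, each consisting of $Q(a)$, $B(a)$ and one of the minimal supports of $Z(a)$.

**Claim 7.** *If the run on $(x,\varepsilon)$ rejects, there is a hypothesis with exactly one new conflict in both settings.*

*Proof.* Choose a well-formed word $v$ for $(x,\varepsilon)$ such that the run fits. Let $\mathcal H=\mathrm{Grid}(v,\ell-1)$, with $a_i=c_i$ for $i\le h$ and fresh individuals elsewhere. It contains the second part of $\mathcal A$. Under $\mathcal T_V$, the grid entails $P(a)$ and $Q(a)$, and no proper subset entails either. For $P(a)$ this is Claim 1. For $Q(a)$ it follows from Claim 2, because the grid is its own only selection.

So $\mathcal H$ is a hypothesis in both settings. Every inconsistent subset of $\mathcal A\cup\mathcal H$ contains $\{B(a),B'(a)\}$ or $\mathcal H\cup\{B(a)\}$. The latter set is inconsistent and is thus the only new conflict. ∎

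**Claim 8.** *Every Brave-hypothesis $\mathcal H$ for $Q(a)$ has a new conflict. If it has fewer than $2^k$, the run on $(x,\varepsilon)$ rejects.*

*Proof.* Put $\mathcal B=\mathcal A\cup\mathcal H$, which entails $Q(a)$ under $\mathcal T_V$. Then $\mathcal B\setminus\{B'(a)\}$ is inconsistent, so there is a new conflict.

Suppose $\mathcal B$ contains a clean support, and take a minimal one, $\mathcal R$. It only uses names from (T1). Let $\mathcal Z$ be one of the $2^k$ minimal supports of $Z(a)$ in the chain of diamonds. The set $\mathcal R\cup\mathcal Z\cup\{B(a)\}$ is inconsistent, but becomes consistent when any assertion of $\mathcal Z$ is removed. It therefore contains a conflict whose $\mathsf z$- and $Z$-assertions are exactly $\mathcal Z$. This yields $2^k$ distinct new conflicts.

If there are fewer, $\mathcal B$ contains no clean support. By Claim 4, it has a rigid route $a_0,\dots,a_m$. If $a_i=c_i$ and $i<h$, then $\{\mathsf n(c_i,c_{i+1}),X_1(c_{i+1})\}$ is a 1-witness, so $a_{i+1}=c_{i+1}$. Since the $c_i$ are distinct, we get $h<m$ and $a_i=c_i$ for all $i\le h$.

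Hence some selection has a word beginning with $\triangleright\hat x\triangleleft$. This selection is not clean. By Claims 3(3) and 1, its word is well-formed and the run on $(x,\varepsilon)$ rejects. ∎

In both settings, the least number of new conflicts is thus $1$ if the run rejects, and $2^k$ otherwise. In particular, $\mathcal H_0$ is $\le_c$-minimal iff the run does not reject, which is undecidable. ∎
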